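# Exact Reinforcement Learning on a fixed triangulation: what the crossings of the simplexes determine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Finite-Element Reinforcement Learning of Munos (1996) keeps the control constant inside each simplex and observes the system only on the faces. It reaches the value function as the triangulation is refined. We ask whether experiments of this kind on a *single, fixed* triangulation already determine the value function exactly.

We answer for planar systems that are affine in a scalar control $u\in U$, with independent drift and control fields. The crossings determine the value function on all the edges, for every such system, if and only if $U$ is not a Beurling–Carleson set. They then determine the unknown dynamics up to a change of coordinates, and the reinforcement up to a potential. The size of the triangles plays no role.

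Any interval of controls is enough, however short, and so is the sequence $1/\log n$. The sequence $1/n$ and the middle-thirds Cantor set are not. We deduce a learning rule that converges without refinement.

## 1 INTRODUCTION

The algorithm FERL of Munos (1996) learns from *crossings*. The state enters a simplex, a control is held until it leaves, and the two endpoints and the duration are recorded. Convergence requires the mesh size $\delta$ to tend to $0$, as it does in Munos (2000). Munos notes that the iterates do not converge for fixed $\delta$.

One would expect information to be lost when $\delta$ is fixed, since an optimal trajectory may switch inside a simplex, where the learner neither switches nor observes. We show that in the plane this depends only on the size of the control set, and we find the exact threshold. The question is a nonlinear inverse problem, because the curves along which the measurements are made are themselves unknown.

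The closest uniqueness theorems concern geodesics on surfaces: see Pestov and Uhlmann (2005), Guillarmou, Mazzucchelli and Tzou (2017) and Stefanov (2027). They use all directions, or an open family of rays that can be shrunk to a strictly convex boundary. Our curves are different, and our data are much thinner: they may come from countably many, almost parallel, fields of directions.

For straight lines, any infinite set of directions determines a compactly supported function (Smith, Solmon and Wagner, 1977). Novikov (2002) treated attenuation, including limited angles, by making the direction complex. Boman (1993) showed that a general weight can destroy uniqueness.

Grinevich, Santini and Wu (2015), following Manakov and Santini, studied the scattering of the fields $\partial_1+(\lambda+a)\partial_2$. They solved the inverse problem for small $a$, using all real $\lambda$. We take from them the use of the Beltrami equation for complex $\lambda$, and the idea that its limits at real $\lambda$ depend only on scattering data. Recognizing a point through a holomorphic disc is an idea from twistor theory (LeBrun and Mason, 2002). Here we remove the smallness, allow arbitrary pairs of independent fields, and determine which sets of parameters suffice.

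Section 2 defines the problems and the observations.

Section 3 states the uniqueness theorem and its converse, which are proven in appendices A and B.

Section 4 gives the learning rule, whose convergence is proven in appendix C.

## 2 CROSSINGS, A FORMALISM

Let $O\subset\mathbb R^2$ be a bounded open polygon with a fixed triangulation, and let $S$ be the union of the edges. Let $U\subset[-1,1]$ be compact, with at least two points. The state follows $\dot x=f(x,u)$, with $u(\cdot)$ measurable and valued in $U$. If $\tau$ is the exit time from $\bar O$, put

$$J(x;u(\cdot))=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

The discount $\gamma\in(0,1)$, the continuous terminal reinforcement $R$ and a continuous control cost $c(u)$ are known. The *problem* $P=(f,r)$ is unknown.

**Hyp. 1** *We have $f(x,u)=X_0(x)+uX_1(x)$ and $r(x,u)=r_0(x)+ur_1(x)-c(u)$, where:*
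- *$X_0,X_1$ are $C^2$ near $\bar O$ and linearly independent at each point of $\bar O$,*
- *$r_0,r_1$ are Lipschitz.*

A *crossing* of a closed triangle $T$ is a trajectory $x(t)$, $0\le t\le\tau$, with constant control $u\in U$, which lies in the interior $T^\circ$ for $0<t<\tau$ and meets $\partial T$ transversally, away from the vertices, at both ends. The learner records:

- the control $u$, the endpoints $x,y$ and the duration $\tau$,
- the collected reinforcement $\int_0^\tau\gamma^tr\,dt$,
- the values of $f(\cdot,u)$ and $r(\cdot,u)$ at $x$ and $y$.

FERL itself uses only the first item and $r(x,u)$. In neither case is a state inside a triangle observed.

A second problem $\tilde P$ *reproduces* the crossing if its trajectory from $x$ with control $u$ stays in $T$ during $[0,\tau]$, is at $y$ at time $\tau$, and gives the same values for the last two items.

## 3 WHAT THE CROSSINGS DETERMINE

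### 3.1 THE SIZE OF THE CONTROL SET

The set $U$ is a *Beurling–Carleson set* (see Carleson, 1952) if

$$\int_{-2}^{2}\log\operatorname{dist}(t,U)\,dt>-\infty.\tag{1}$$

Equivalently, $U$ has measure zero and the lengths $\ell_n$ of its gaps satisfy $\sum\ell_n\log(1/\ell_n)<\infty$.

Finite sets, $\{0\}\cup\{1/n\}$ and the middle-thirds Cantor set satisfy (1). Sets of positive measure and $\{0\}\cup\{1/\log n:n\ge3\}$ do not.

### 3.2 UNIQUENESS AND NON-UNIQUENESS

**Theorem 1 (Uniqueness)** *Let $U$ not be a Beurling–Carleson set. Let $P,\tilde P$ satisfy Hyp. 1, and let $\tilde P$ reproduce every crossing of $P$. Then there are a $C^1$ diffeomorphism $\Phi$ of $\bar O$ fixing $S$ pointwise, and a $C^1$ function $\varphi$ vanishing on $S$, such that*

$$\tilde f(\Phi(x),u)=D\Phi(x)f(x,u),\qquad \tilde r(\Phi(x),u)=r(x,u)+D\varphi(x)f(x,u)+\varphi(x)\ln\gamma.\tag{2}$$

*Consequently $\tilde J(\Phi(x);u(\cdot))=J(x;u(\cdot))-\varphi(x)$ for every measurable control. In particular $\tilde V=V$ on $S$, and the two problems have the same optimal open-loop controls from each point of $S$.*

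**Theorem 2 (Non-uniqueness)** *Let $U$ be a Beurling–Carleson set and $k\ge2$. Take $c=0$ and $R(x)=\gamma^{-x_1}$. For every triangulation there are two problems satisfying Hyp. 1, with $r=\tilde r=0$, that reproduce each other's crossings but have $\tilde V\ne V$ at some point of $S$. Their dynamics can be chosen arbitrarily $C^k$-close to $(1,u)$, and equal to it outside a given disc inside one triangle.*

**Remark 1:** Changes of the form (2) supported inside the triangles are invisible, so $V$ cannot be determined off $S$. The function $\varphi$ is a shaping potential in the sense of Ng, Harada and Russell (1999). The vertices, where FERL stores its values, belong to $S$.

**Remark 2:** The independence in Hyp. 1 cannot be dropped, whatever $U$ is. Take $f=(1,ux_1)$ and $\tilde f=f/(1+h)$, where $h\not\equiv0$ is small, odd in $x_1$, and supported near an origin placed inside a triangle. The constant-control trajectories are symmetric parabolas, so $h$ integrates to zero along them. The argument of section B.4 then gives $\tilde V\neq V$ on $S$.

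## 4 LEARNING ON A FIXED TRIANGULATION

Given a constant $K$, let $\mathcal K$ be the set of problems satisfying Hyp. 1 for which the $C^{2,1}(\mathbb R^2)$ norms of the $X_i$ and the $C^{0,1}$ norms of the $r_i$ are at most $K$, and $|\det(X_0,X_1)|\ge1/K$ on $\bar O$. Suppose that $P\in\mathcal K$.

The rule is an indirect one. *After $n$ crossings, choose any $P_n\in\mathcal K$ that reproduces them, and return its value function $V_n$.*

We need an exploration hypothesis, and one that makes exit times stable.

**Hyp. 2** *For each triangle, the pairs (entry point, control) of the observed crossings are dense among those of all its crossings.*

**Hyp. 3** *$O$ is convex. On each closed side of $O$, with outward normal $\vec n$, the product $f(x,u)\cdot\vec n$ is nonzero and has a sign independent of $x$ and $u$.*

**Theorem 3 (Convergence without refinement)** *If $U$ is not a Beurling–Carleson set and Hyp. 2 and Hyp. 3 hold, then $\sup_S|V_n-V|\to0$.*

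## 5 CONCLUSION

For the planar systems of Hyp. 1, condition (1) decides whether a fixed triangulation loses information about the value function. When (1) fails, nothing is lost on the edges, even with very large triangles. When it holds, no triangulation is sufficient for all systems.

Theorem 3 gives no rate, and its rule is not meant to be efficient. Quantitative stability and higher dimensions are not treated here; the proof of Theorem 1 relies on planar complex analysis.

## A APPENDIX: UNIQUENESS

The idea is to give the control a complex value $\lambda$. Section A.2 shows that certain holomorphic functions of $\lambda$ have boundary values on $U$ that are fixed by the crossings. Section A.3 obtains from them a map $\Phi_\lambda$ between the two systems, and section A.4 shows that it does not depend on $\lambda$. Sections A.5 and A.6 recover the time and the reinforcement.

### A.1 SOME DEFINITIONS

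Fix a triangle $T$. A *frame* is a pair of Lipschitz fields on $\mathbb R^2$, everywhere independent, and equal to $(\partial_1,\partial_2)$ outside a closed disc $D$ whose interior contains $T$. Write $X_\lambda=X_0+\lambda X_1$.

For real $u$, the field $X_u$ has no zero. By the Poincaré–Bendixson theorem, each trajectory leaves $D$ in both time directions, and it is then a half-line that never returns. By compactness, the time spent in $D$ is bounded, uniformly for bounded $u$.

Let $\Psi_u(s,y)$ be the position at time $s$ of the trajectory starting at height $y$ on a fixed vertical line to the left of $D$. Every trajectory meets this line once. The field is constant outside $D$, so Gronwall's lemma makes all its flow maps uniformly bi-Lipschitz. Hence $\Psi_u$ is a bi-Lipschitz map of the plane, and

$$\Psi_u^{-1}(D)\subset(0,s_0)\times(-y_0,y_0),$$

with constants that are uniform for bounded $u$. If the frame is $C^2$, then $\Psi_u$ is a $C^2$ diffeomorphism. After a rotation, the same holds uniformly for the fields $\cos\theta\,X_0+\sin\theta\,X_1$.

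Extend $(X_0,X_1)$ from $T$ to the plane by composing it with $x\mapsto x_*+\chi(x)(x-x_*)$. Here $x_*\in T$, and $\chi$ is a cutoff equal to $1$ near $T$ and supported in a small convex neighborhood. After a linear change of coordinates, this is a $C^2$ frame.

Let $u\in U$. By Sard's theorem, for almost every $y$ the trajectory $\Psi_u(\cdot,y)$ meets $T$ only in finitely many crossings. Their endpoints are dense in the part of $\partial T$ transversal to $X_u$. At a given point of a side, at most one control is not transversal. Since $U$ is infinite,

$$\tilde X_i=X_i,\qquad \tilde r_i=r_i\qquad\text{on }\partial T.\tag{3}$$

We therefore obtain a second frame by keeping $\tilde X_i$ on $T$ and setting $\tilde X_i=X_i$ outside $T$.

Replacing each crossing of one of these trajectories by its reproduction gives a trajectory of $\tilde X_u$. By continuity,

$$\tilde\Psi_u^{-1}=\Psi_u^{-1}\quad\text{outside }T^\circ,\qquad u\in U.\tag{4}$$

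### A.2 COMPLEX CONTROLS

#### A.2.1 The Beltrami equation

For $p>2$ with conjugate exponent $p'$, let $E_p$ be the space of continuous functions tending to $0$ at infinity with gradient in $L^p\cap L^{p'}$. The norm of the gradient controls the supremum and the Hölder norm of exponent $1-2/p$. We use two standard facts (Astala, Iwaniec and Martin, 2009, chapters 4, 5 and 15).

**(F1)** Let $L=A_1\partial_1+A_2\partial_2$ have measurable coefficients with $|A_i|\le K$ and $\operatorname{Im}(\bar A_1A_2)\ge1/K$. There is $p_0(K)>2$ such that $L:E_p\to L^p\cap L^{p'}$ is invertible for $2<p\le p_0$, with a bound depending only on $K$ and $p$.

**(F2)** Let $\mu$ have compact support and $\|\mu\|_\infty<1$. The $W^{1,2}_{loc}$ solution $w=z+o(1)$ of $w_{\bar z}=\mu w_z$ is a quasiconformal homeomorphism of the plane. Where $\mu$ is $C^{1,\alpha}$, it is a $C^{2,\alpha}$ diffeomorphism and satisfies Schauder estimates.

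Fact (F1) extends to $L+b$ when $b$ is bounded with bounded support, since $L+b=e^{-\beta}Le^{\beta}$ with $\beta=L^{-1}b$.

Let $\mathbb H$ be the upper half-plane. Then (F1) applies to $X_\lambda$ for $\lambda\in\mathbb H$, and the inverse depends holomorphically on $\lambda$.

#### A.2.2 The limit at real controls

**Lemma 1** *Consider a frame and real Lipschitz functions $a,g$ supported in $D$. Then $v_\lambda=(X_\lambda-a)^{-1}g$ extends continuously to $\overline{\mathbb H}\times\mathbb R^2$ and is locally Hölder in $\lambda$. For real $u$, in the coordinates $\Psi_u$, put*

$$A=\int_0^s a\,ds,\qquad k=\int_0^s e^{-A}g\,ds.$$

*Then $v_u=e^A(k+\zeta(y))$, where $\zeta$ depends only on $u$ and on the functions $\Psi_u(s_0,\cdot)$, $A(s_0,\cdot)$, $k(s_0,\cdot)$. If $k(s_0,\cdot)=0$, then $\zeta=0$.*

*Proof.* Let $\lambda=u+i\varepsilon$, with $u$ bounded and $\varepsilon<1/s_0$. We have $X_u=\partial_s$ and $X_1=m\partial_s+q\partial_y$, where $m,q$ are bounded and $q\ge1/C$.

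Put $\sigma=\varepsilon s$, and take a smooth $\chi(\sigma)$ equal to $1$ for $\sigma\le1$ and to $0$ for $\sigma\ge2$. The functions $\chi A$ and $\chi k$ are Lipschitz with compact support. Writing $v_\lambda=e^{\chi A}(\chi k+\omega_\varepsilon)$ turns the equation into

$$L_\varepsilon\omega_\varepsilon:=\big[(1+i\varepsilon m)\partial_\sigma+iq\partial_y+b_\varepsilon\big]\omega_\varepsilon=g_\varepsilon,$$

where

$$b_\varepsilon=i\chi X_1A+(1+i\varepsilon m)\chi'A,\qquad g_\varepsilon=-i\chi X_1k-(1+i\varepsilon m)\chi'k-b_\varepsilon\chi k.$$

In the $(\sigma,y)$ plane, $b_\varepsilon$ and $g_\varepsilon$ are uniformly bounded and have uniformly bounded supports. Thus (F1) holds uniformly in $\varepsilon$.

For $s<0$ or $|y|>y_0$, we have $q=1$ and $A=k=0$. For $s>s_0$, the functions $q,A,k$ depend only on $y$ and are determined by the data in the statement. These values define a limit equation $L_0\omega_0=g_0$ on the whole plane. Its right side vanishes if $k(s_0,\cdot)=0$.

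The coefficients and right sides of the two equations differ by $O(\varepsilon)$, except on $[0,\varepsilon s_0]\times[-y_0,y_0]$, where they differ by $O(1)$. Fix $p\in(2,p_0)$. Since $\omega_0\in E_{p_0}$, Hölder's inequality gives

$$L_\varepsilon(\omega_\varepsilon-\omega_0)=O(\varepsilon^\alpha)\quad\text{in }L^p\cap L^{p'}$$

for some $\alpha\in(0,1-2/p)$. Therefore $\omega_\varepsilon(\varepsilon s,y)=\omega_0(0,y)+O(\varepsilon^\alpha)$ for bounded $s$.

With $\zeta=\omega_0(0,\cdot)$, we get $v_{u+i\varepsilon}=v_u+O(\varepsilon^\alpha)$, locally uniformly in $(u,x)$. This proves the formula and the continuity.

Cauchy's estimate for $\lambda\mapsto v_{\lambda+i\varepsilon}-v_\lambda$ now gives $|\partial_\lambda v_{u+2i\varepsilon}-\partial_\lambda v_{u+i\varepsilon}|\le C\varepsilon^{\alpha-1}$. Summing over dyadic scales yields $|\partial_\lambda v_{u+i\varepsilon}|\le C\varepsilon^{\alpha-1}$, which implies the Hölder bound. ∎

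The hypothesis on $U$ enters through the following classical fact.

**Lemma 2** *If $F$ is holomorphic on $\mathbb H$, locally Hölder on $\overline{\mathbb H}$ and zero on $U$, then $F=0$.*

*Proof.* The function $F$ is bounded on half-discs. If $F\not\equiv0$, then $\log|F|$ is therefore locally integrable on $\mathbb R$. Since $|F(t)|\le C\operatorname{dist}(t,U)^\alpha$ on $[-2,2]$, this would imply (1). ∎

### A.3 A FAMILY OF MAPS

Put $z_\lambda=x_2-\lambda x_1$ and

$$w_\lambda=z_\lambda-X_\lambda^{-1}(X_\lambda z_\lambda),\qquad t_\lambda=x_1-X_\lambda^{-1}(X_\lambda x_1-1).$$

Thus $X_\lambda w_\lambda=0$ and $X_\lambda t_\lambda=1$. Define $\tilde w_\lambda,\tilde t_\lambda$ in the same way.

The sources are polynomials in $\lambda$ whose coefficients are real Lipschitz functions supported in $D$. So Lemma 1 applies with $a=0$. At $\lambda=u$, its function $k$ is the increment along the trajectory of $z_u$, or of $x_1-s$. By (4), the boundary values for the two frames agree outside $T^\circ$ when $u\in U$. Lemma 2 gives

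$$\tilde w_\lambda=w_\lambda,\qquad\tilde t_\lambda=t_\lambda\qquad\text{outside }T^\circ,\text{ for all }\lambda\in\overline{\mathbb H}.\tag{5}$$

For $\lambda\in\mathbb H$, apply (F2) in the variable $z_\lambda$. The map $\Phi_\lambda=\tilde w_\lambda^{-1}\circ w_\lambda$ is quasiconformal, is the identity outside $T^\circ$, and is a $C^2$ diffeomorphism of $T^\circ$.

### A.4 THE MAP DOES NOT DEPEND ON THE CONTROL

Fix $\tilde x\in T^\circ$ and put $\psi(\lambda)=\Phi_\lambda^{-1}(\tilde x)\in T$. Schauder estimates and Cauchy's formula show that $w_\lambda(x)$ is jointly $C^2$, so $\psi$ is $C^2$.

Differentiate $w_\lambda(\psi(\lambda))=\tilde w_\lambda(\tilde x)$ with respect to $\bar\lambda$. The complex kernel of $dw_\lambda$ is spanned by $X_\lambda$, so

$$\psi_{\bar\lambda}=\beta\,X_\lambda(\psi)\tag{6}$$

for a complex $C^1$ function $\beta$.

**Lemma 3** *Every bounded $C^2$ solution $\psi:\mathbb H\to\mathbb R^2$ of (6) is constant.*

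*Proof.* Write $\lambda=u+i\varepsilon$ and $[X_0,X_1]=e_0X_0+e_1X_1$. The vector

$$\psi_{\lambda\bar\lambda}=\beta_\lambda X_\lambda+\beta X_1+|\beta|^2DX_\lambda\,X_{\bar\lambda}$$

is real. Subtract its conjugate, and apply the covector equal to $-\bar\lambda$ on $X_0$ and to $1$ on $X_1$. Since $[X_{\bar\lambda},X_\lambda]=2i\varepsilon[X_0,X_1]$, we obtain

$$\beta_\lambda=-\frac{\operatorname{Im}\beta}{\varepsilon}-|\beta|^2(e_1-\bar\lambda e_0).$$

By section A.1 there is a real $C^2$ function $\vartheta$ with $X_1\vartheta=0$ and $d\vartheta\neq0$. The function $p=X_0\vartheta$ does not vanish, and $X_1p=-e_0p$. For $v=\vartheta\circ\psi$ we have $v_{\bar\lambda}=\beta p$, and

$$v_{\lambda\bar\lambda}=p\beta_\lambda+|\beta|^2X_{\bar\lambda}p=-\frac{p\operatorname{Im}\beta}{\varepsilon}+|\beta|^2(X_0p-e_1p).$$

The terms containing $\bar\lambda$ have cancelled. As $\psi$ is bounded, there is a constant $C>0$ such that, on all of $\mathbb H$,

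$$\Big|v_{uu}+v_{\varepsilon\varepsilon}+\frac2\varepsilon v_\varepsilon\Big|\le C|\nabla v|^2.$$

The operator on the left is the Laplacian of $\mathbb R\times\mathbb R^3$, acting on $v(u,|\xi|)$. Hence $e^{Cv}$ and $e^{-Cv}$ are bounded and subharmonic on $\mathbb R^4$ minus a line. A line is polar in $\mathbb R^4$, so both extend subharmonically.

The means of a bounded subharmonic function over the balls $B(0,n)$ tend to its supremum. Indeed, they differ by $o(1)$ from the means over $B(z,n)$, which dominate the value at $z$. So $v$ is arbitrarily close to $\sup v$ on a set of density one, and likewise to $\inf v$. Thus $v$ is constant and $\beta=0$. As $\psi$ is real, it is constant. ∎

We may now write $\Phi$ for $\Phi_\lambda$. On $T^\circ$, the vector $D\Phi\,X_\lambda$ is proportional to $\tilde X_\lambda\circ\Phi$ for every $\lambda\in\mathbb H$. A matrix having all the vectors $(1,\lambda)$ as eigenvectors is scalar, so

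$$D\Phi\,X_i=\kappa\,\tilde X_i\circ\Phi,\qquad i=0,1.\tag{7}$$

The function $\kappa$ is real. It lies in $L^2(T)$, because $\kappa^2$ is comparable to the Jacobian of $\Phi$.

### A.5 A LINEAR LEMMA

**Lemma 4** *Let $\varphi_\lambda(x)$ be continuous on $\overline{\mathbb H}\times\mathbb R^2$, holomorphic in $\lambda$, and zero outside $T^\circ$. Suppose that, for $\lambda\in\mathbb H$, we have $\varphi_\lambda\in W^{1,2}$ and*

$$(X_\lambda-\rho)\varphi_\lambda=g_0+\lambda g_1\quad\text{in }T^\circ,$$

*where the constant $\rho$ and the functions $g_i\in L^2(T)$ are real. Then $\varphi_\lambda$ is real and independent of $\lambda$.*

*Proof.* The equation holds in distributions for real $\lambda=u$. So $\operatorname{Im}\varphi_u$ is a multiple of $e^{\rho s}$ on each arc of trajectory in $T^\circ$. It vanishes at the ends, hence everywhere. By reflection, $\varphi_\lambda$ is entire in $\lambda$.

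Let $dm=dx/\det(X_0,X_1)$. The Jacobian of a compactly supported $W^{1,2}$ map has integral zero. Therefore, for $\lambda=u+i\varepsilon$,

$$\int|X_\lambda\varphi_\lambda|^2dm=\int\big(|X_u\varphi_\lambda|^2+\varepsilon^2|X_1\varphi_\lambda|^2\big)dm\ \ge\ \frac{|\lambda|^2}{C}\|\varphi_\lambda\|_2^2.$$

The last step is Poincaré's inequality along the trajectories of $X_u/\sqrt{1+u^2}$ and of $X_1$, which is uniform by section A.1.

It follows that $|\lambda|\,\|\varphi_\lambda\|_2\le C(\|\varphi_\lambda\|_2+1+|\lambda|)$. So $\varphi_\lambda$ is bounded in $L^2$, and Liouville's theorem applies. ∎

### A.6 PROOF OF THEOREM 1

*The time.* The function $\tilde t_\lambda\circ\Phi-t_\lambda$ vanishes outside $T^\circ$ by (5). It lies in $W^{1,2}$ because $\Phi$ is quasiconformal. By (7), it satisfies Lemma 4 with $\rho=0$, $g_0=\kappa-1$ and $g_1=0$. It is thus independent of $\lambda$ and annihilated by $X_1$. Since every trajectory of $X_1$ leaves $T$, it is zero. Hence $\kappa=1$, and $\Phi$ is Lipschitz.

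*The reinforcement.* Put $g_i=\tilde r_i\circ\Phi-r_i$ on $T$ and $g_i=0$ elsewhere. These functions are Lipschitz by (3). Take a Lipschitz function $a$, supported in $D$ and equal to $\rho=-\ln\gamma$ on $T$. Let

$$\varphi_\lambda=(X_\lambda-a)^{-1}(g_0+\lambda g_1).$$

The map $\Phi$ sends each crossing to its reproduction, so $\int\gamma^t(g_0+ug_1)\,dt=0$ on each crossing. For $u\in U$, the function $k$ of Lemma 1 therefore vanishes outside $T^\circ$, first on almost every trajectory and then everywhere by continuity. So $\varphi_u=0$ there.

By Lemma 2, the same holds for all $\lambda$. Lemma 4 then gives a real function $\varphi$ with $(X_u-\rho)\varphi=g_0+ug_1$ in $T^\circ$ for every $u$.

*Gluing.* We have proven (2) in each open triangle. Together with (3), these equations show that $D\Phi$ and $D\varphi$ extend continuously to the edges, with values $\mathrm{Id}$ and $0$. The pieces thus form $C^1$ maps.

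For every measurable control, $\Phi$ sends trajectories to trajectories and preserves the exit time and the exit point. The running reinforcements, once discounted, differ by $\frac d{dt}[\gamma^t\varphi(x(t))]$. Integration gives the formula for $\tilde J$. ∎

## B APPENDIX: NON-UNIQUENESS

We now assume (1). The notation of this appendix is independent of the previous one. The theorem will follow from this statement.

**Proposition** *Let $\Delta$ be an open disc and $k\ge2$. There are real functions $a,h\in C_c^k(\Delta)$, arbitrarily small in $C^k$ and with $h\not\equiv0$, such that for every $u\in U$ some $\varphi_u\in C^1_c(\Delta)$ satisfies*

$$\partial_1\varphi_u+(u+a)\partial_2\varphi_u=h.\tag{8}$$

We use an iteration with oscillations and smoothing, in the manner of Nash (1954, 1956). Making $a$ and $h$ oscillate together across the trajectories of a control $t\notin U$ cancels an error of the form $c(x)/(u-t)$. Section B.1 uses (1) to split every error into such terms. Section B.2 removes oscillating terms, and section B.3 performs the iteration.

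### B.1 AN ALGEBRA OF FUNCTIONS OF THE CONTROL

Put $\varrho(t)=\min\{\operatorname{dist}(t,U),(1+|t|)^{-1}\}$. Fix an integer $M\geq2$ and let $m=4M+6$.

Consider functions $F=F_\infty+F_1$ on $\mathbb R$, where $F_\infty$ is a real constant and $F_1$ belongs to the $L^2$ Hardy space of the upper half-plane. For $0<d\le1$, with $H^j$ the Sobolev spaces, set

$$\|F\|_d=|F_\infty|+\|F_1\|_{H^1}+d^{2M}\|F_1\|_{H^M}+d^m\sup\frac{|\operatorname{Im}F|}{\varrho^m}.$$

The functions of finite norm form a real Banach algebra $\mathcal A$, and they are real on $U$. Sobolev's embedding and the usual tame product estimate give $\|FG\|_d\le C\|F\|_d\|G\|_d$, uniformly in $d$. The norms decrease when $d$ decreases.

**Lemma 5** *Given $N$, take $M$ large enough. For small $d$, and $e=d^{4/3}$, the following hold with constants independent of $d$.*

*(i) A fixed element $\mathbf u\in\mathcal A$ equals $u$ on $U$.*

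*(ii) If $\varrho(t)\ge e$, some $P_t\in\mathcal A$ equals $1/(u-t)$ on $U$ and has $\|P_t\|_e\le Ce^{-4}$.*

*(iii) There are at most $Ce^{-4}$ points $t_j$, with $\varrho(t_j)\ge e$, such that every $F\in\mathcal A$ satisfies*

$$F=F_\infty+\sum_jc_jP_{t_j}+F'\quad\text{on }U.$$

*Here $c_j\in\mathbb R$ and $F'\in\mathcal A$ depend linearly on $F$, with $|c_j|\le C\|F\|_d$ and $\|F'\|_e\le Cd^N\|F\|_d$.*

*Proof.* We start from the outer function of Carleson (1952), truncated at scale $e$. Let $\delta$ be a regularized distance to $U$. Let $\kappa$ be smooth on $(0,\infty)$, with $\kappa(s)=\log s$ for $s\le1/2$ and $\kappa(s)=0$ for $s\ge1$. Put

$$B_0(\lambda)=\exp\Big(\frac{m}{\pi i}\int\frac{\kappa(\delta(t)/e)}{t-\lambda}\,dt\Big),\qquad B(\lambda)=\frac{B_0(\lambda)}{(1-ie\lambda)^m}.$$

By (1), the functions $\kappa(\delta/e)$ are bounded in $L^1$, uniformly in $e$. Let $\ell=\min\{\operatorname{dist}(t,U),e\}$. Splitting the singular integral at distance $\ell/2$ from $t$ gives $|(\log B_0)^{(j)}(t)|\le C\ell^{-j-1}$ for $j\geq 1$. Hence, on $\mathbb R$,

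$$|B|\asymp\min(1,\varrho/e)^m,\qquad|B^{(j)}|\le C|B|\,\ell^{-2j}\le Ce^{-2j}\quad(j\le2M+1).$$

In particular $B$ is $C^{2M+1}$ and vanishes on $U$.

(i) Take $\lambda(1-B_0(\lambda))^{m+1}$, with $B_0$ built for $e=1$. It belongs to $\mathcal A$ because $B_0$ is holomorphic near infinity, where $B_0=1+O(1/\lambda)$, and $|B_0|\le C\varrho^m$ near $U$.

(ii) Take

$$P_t(s)=\frac{B(t)-B(s)}{B(t)(s-t)}.$$

For $i,j\le M$ we have $|\partial_t^j\partial_s^iP_t(s)|\le Ce^{-2(i+j+1)}/(1+|s-t|)$. Where $\varrho(s)<e/2$, we also have $|s-t|\ge e/2$ and $\operatorname{Im}P_t(s)=-\operatorname{Im}(B(s)/B(t))/(s-t)$. Together these give

$$\|\partial_t^jP_t\|_e\le Ce^{-4-2j},\qquad j\le M.\tag{9}$$

(iii) Let $\|F\|_d\le1$ and $b=\operatorname{Im}F$. Then $F=F_\infty+\mathcal Cb$, where $\mathcal Cb$ is the boundary value of $\frac1\pi\int b(t)(t-\lambda)^{-1}dt$. The operator $\mathcal C$ is bounded on each $H^j$, and $\operatorname{Im}\mathcal Cb=b$. By interpolation, $\|b\|_{H^j}\le Cd^{-2j}$ for $j\le M$.

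Take a cutoff $\chi$ equal to $0$ where $\varrho\le2e$ and to $1$ where $\varrho\ge4e$, with $|\chi^{(j)}|\le Ce^{-j}$. The function $b_1=(1-\chi)b$ satisfies

$$|b_1|\le(\varrho/d)^m,\qquad\|b_1\|_{L^2}\le Cd^{-1}(e/d)^{m-1},\qquad\|b_1\|_{H^j}\le Cd^{-2j}.$$

We estimate its $H^1$ norm by interpolation between $L^2$ and $H^2$. Since $e/d=d^{1/3}$, we get $\|\mathcal Cb_1\|_e\le Cd^N$ for $M$ large.

On $U$, the function $\mathcal C(\chi b)$ equals $-\frac1\pi\int\chi(t)b(t)P_t\,dt$. The integrand is supported in $|t|\le1/e$. Replace this integral by its Riemann sum on $e^3\mathbb Z$. By the Euler–Maclaurin formula and (9), the error has norm at most

$$Ce^{3M}\int\|\partial_t^M(\chi bP_t)\|_e\,dt\le Ce^{M-5}.$$

The Riemann sum defines the $c_j$, and $F'$ is this error plus $\mathcal Cb_1$. ∎

### B.2 OSCILLATING TERMS

From now on, equations between $\mathcal A$-valued functions are meant after evaluation at each $u\in U$. For a function $g$ of $x$, we write $g\prec(G,\mu)$ when $\|g\|_{C^i(\Delta)}\le C_iG\mu^i$ for all $i$.

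Let $Y=\partial_1+(\mathbf u+\bar a)\partial_2$, with $\bar a\prec(1,\mu)$. Let $\theta$ be a real phase such that $\Pi\,Y\theta=1$ for some $\Pi\prec(D,\mu)$. Let $p_0$ be periodic with mean zero, and let $p_1,p_2,\dots$ be its successive primitives of mean zero.

Given $g_0\prec(G,\mu)$ and a frequency $\nu$, define

$$g_{n+1}=-\nu^{-1}Y(\Pi g_n),\qquad\psi=\nu^{-1}\sum_{n<N}\Pi g_n\,p_{n+1}(\nu\theta).$$

Applying $Y$ gives a telescoping sum, so that

$$Y\psi=g_0\,p_0(\nu\theta)-g_N\,p_N(\nu\theta),\qquad g_n\prec\big(G(D\mu/\nu)^n,\mu\big).\tag{10}$$

The support of $\psi$ lies in that of $g_0$.

### B.3 THE ITERATION

Fix $K=6k+30$, $L=24K$ and $N=2000K$. For a large number $\eta$, put $\sigma=\eta^{-K}$ and $d=\eta^{-1/1000}$. Constants will not depend on $\eta$.

A *stage at frequency $\eta$* consists of smooth functions with compact support in $\Delta$, namely $a,h$ with real values and $\varphi,E$ with values in $(\mathcal A,\|\cdot\|_d)$, such that

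$$\partial_1\varphi+(\mathbf u+a)\partial_2\varphi=h+E,$$

$$\|E\|_{C^0}\le\sigma,\qquad\|a\|_{C^1}+\|\varphi\|_{C^1}\le1,\qquad\|a\|_{C^L}+\|E\|_{C^L}+\|\varphi\|_{C^{L+1}}\le\eta^{L+1}.$$

We construct the next stage, at frequency $\eta'=\eta^{4/3}$. Its norm is $\|\cdot\|_e$, with $e=d^{4/3}$. We use the scales

$$D=\eta^{1/100},\qquad\mu_0=\eta^{13/12},\qquad\nu=\eta^{7/6},\qquad\mu=\eta^{5/4},\qquad\omega=\eta'/D.$$

In Lemma 5, the number of points $t_j$, their absolute values and the norms of $P_j=P_{t_j}$ are all at most $D$.

#### B.3.1 Smoothing

A bar denotes convolution at scale $1/\mu_0$ with a smooth, compactly supported kernel of mass one whose moments of orders $1,\dots,L-1$ vanish. Then

$$\|a-\bar a\|_{C^0}+\|E-\bar E\|_{C^0}+\|\varphi-\bar\varphi\|_{C^1}\le C\mu_0^{-L}\eta^{L+1}=C\eta\sigma^2.\tag{11}$$

Moreover $\bar a,\nabla\bar a,\nabla\bar\varphi\prec(1,\mu_0)$. Lemma 5, applied at each $x$, gives

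$$\bar E=c_0+\sum_{j\ge1}c_jP_j+F',\qquad c_0,c_j\prec(\sigma,\mu_0),\qquad F'\prec(\sigma^2,\mu_0).$$

Let $Y_j=\partial_1+(t_j+\bar a)\partial_2$. Solve $Y_j\theta_j=0$, with $\theta_j=x_2$ on a vertical line to the left of $\Delta$. Then $Y_j\log\partial_2\theta_j=-\partial_2\bar a$. Differentiating this equation in $x_2$ and using Gronwall's lemma bounds the $x_2$-derivatives; the equation itself then bounds the others. We get

$$(\partial_2\theta_j)^{\pm1}\prec(1,D\mu_0),\qquad\nabla\theta_j\prec(D,D\mu_0).$$

Since $Y\theta_j=(u-t_j)\partial_2\theta_j$, section B.2 applies to $\theta_j$ with $\Pi=P_j/\partial_2\theta_j\prec(D,\mu)$.

#### B.3.2 The perturbation

We give the different $j$ disjoint supports. Choose $1$-periodic functions $q_j\prec(D,D)$ of mean one, and $1$-periodic cutoffs $\chi_j\prec(1,D)$ with disjoint supports, such that $\chi_j=1$ near the support of $q_j$. Take a cutoff $\chi_*\prec(1,\mu_0)$ equal to $1$ near the support of $\bar E$ and supported within distance $1/\mu_0$ of it. Put

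$$b_j=c_j\,q_j(\nu x_1),\qquad\Xi_j=\chi_*\,\chi_j(\nu x_1),\qquad Z_j=\sigma^{1/4}\,\Xi_j\sin\omega\theta_j,$$

$$\psi_0=\sum_jP_jZ_j,\qquad\alpha=-\sum_j\frac{2b_j\cos\omega\theta_j}{\sigma^{1/4}\,\omega\,\partial_2\theta_j}.$$

The $\Xi_j$ have disjoint supports, and $\Xi_j=1$ near the support of $b_j$. Hence

$$\alpha\,\partial_2\psi_0=-\sum_jP_jb_j(1+\cos2\omega\theta_j).$$

Using $Y=Y_j+(u-t_j)\partial_2$, we obtain

$$\bar E+Y\psi_0+\alpha\,\partial_2(\psi_0+\bar\varphi)=c_0+\sum_j\partial_2Z_j+F'+W_1+W_2,$$

where

$$W_1=\sigma^{1/4}\sum_jP_j(Y_j\Xi_j)\sin\omega\theta_j,$$

$$W_2=\sum_jP_jc_j\big(1-q_j(\nu x_1)\big)-\sum_jP_jb_j\cos2\omega\theta_j+\alpha\,\partial_2\bar\varphi.$$

Every term of $W_1$ and $W_2$ has the form treated in section B.2. For the phase $x_1$, we have $\Pi=1$, and each step in (10) gains $\mu_0/\nu=\eta^{-1/12}$. For the phases $\theta_j$, each step gains $D\mu/\omega\le\eta^{-1/20}$. We therefore find $\psi_1,\psi_2$ with

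$$Y\psi_i+W_i\prec(\sigma^2,\eta'),\qquad\psi_1\prec(\sigma^{1/4}\eta,\eta'),\qquad\psi_2\prec(\sigma^{3/4}\eta,\eta').$$

Here $Y\psi_i+W_i$ stands for its representative given by the remainders in (10). The function $\psi_1$ is supported in the union of the supports of the $\nabla\Xi_j$. Consequently $\alpha\,\partial_2\psi_1=0$.

#### B.3.3 The new stage

With $\psi=\psi_0+\psi_1+\psi_2$, set

$$a'=a+\alpha,\qquad h'=h+c_0+\sum_j\partial_2Z_j,\qquad\varphi'=\varphi+\psi.$$

The new error is

$$E'=(E-\bar E)+F'+\sum_{i=1}^2(Y\psi_i+W_i)+(a-\bar a)\partial_2\psi+\alpha\,\partial_2(\varphi-\bar\varphi)+\alpha\,\partial_2\psi_2.$$

We check the required bounds for large $\eta$.

- The increments of $a,h,\varphi$ are $\prec(\sigma^{1/4}\eta^2,\eta')$. Their $C^k$ norms are at most $C\eta^{-K/4+2+4k/3}\le1/\eta$.
- We have $\alpha\prec(\sigma^{3/4},\eta')$, so the last term of $E'$ is $\prec(\sigma^{3/2}\eta^3,\eta')$. With (11), this gives $\|E'\|_{C^0}\le C(\eta\sigma^2+\sigma^{3/2}\eta^3)\le\sigma^{4/3}$.
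- The estimate $\|FG\|_{C^L}\le C(\|F\|_{C^0}\|G\|_{C^L}+\|F\|_{C^L}\|G\|_{C^0})$ bounds the new high norms by $C(\eta^{L+1}+\eta^{-1}\eta'^{\,L+1})\le\eta'^{\,L+1}$.
- The supports grow by at most $1/\eta$.

If the first frequency is large, the sum of the $1/\eta$ over all stages is small. So the $C^1$ bound and the support condition persist, provided they hold initially with a margin.

#### B.3.4 Proof of the proposition

Start with $a=0$ and $h=\eta^{-k-1}\chi(x)\cos\eta x_1$, where $\chi\in C_c^\infty(\Delta)$ equals $1$ on a smaller disc. Formula (10), with $\theta=x_1$, gives $\varphi\prec(\eta^{-k-2},\eta)$ and $E\prec(\eta^{-N},\eta)$. For large $\eta$ this is a stage, with the required margin.

Along the iteration, $a$ and $h$ converge in $C^k$ to functions of norm $O(1/\eta)$. For each $u\in U$, the values of $\varphi$ at $u$ converge in $C^1$ and those of $E$ tend to $0$. This gives (8).

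The initial $h$ has supremum at least $\eta^{-k-1}$. All later changes to it total $O(\eta^{2-K/4})=o(\eta^{-k-1})$ in the uniform norm. The limit is therefore not zero. ∎

### B.4 PROOF OF THEOREM 2

Take $\Delta$ inside a triangle $T$, and put

$$f=(1,u+a),\qquad\tilde f=f/(1+h).$$

Both satisfy Hyp. 1. They have the same constant-control curves, along which the durations differ by $\int h\,dx_1$. By (8), this integral vanishes on every crossing. So the problems reproduce each other's crossings.

For $f$ we have $\dot x_1=1$. Every control thus has return $\gamma^{-x_1}$, and $V(x)=\gamma^{-x_1}$.

Take $u\ne u'$ in $U$. If $\varphi_u=\varphi_{u'}$, then (8) gives $\partial_2\varphi_u=0$, hence $\varphi_u=0$ and $h=0$. So, exchanging $u$ and $u'$ if necessary, there is a point $z\in\Delta$ with $\varphi_u(z)<\varphi_{u'}(z)$.

Follow the control $u$ backward from $z$ to a point $x\in\partial T$. Starting from $x$, use $u$ until $z$ and $u'$ afterwards. Along this path $\int h\,dx_1=\varphi_u(z)-\varphi_{u'}(z)<0$, so

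$$\tilde V(x)\ge\gamma^{-x_1}\,\gamma^{\varphi_u(z)-\varphi_{u'}(z)}>V(x).\qquad∎$$

## C APPENDIX: CONVERGENCE OF THE LEARNING RULE

By the Arzelà–Ascoli theorem, every subsequence of $(P_n)$ has a further subsequence converging locally uniformly to some $\tilde P\in\mathcal K$.

Reproducing a crossing is a closed condition, so $\tilde P$ reproduces all the observed crossings. Crossings are transversal, and hence depend continuously on their entry point and control. By Hyp. 2, $\tilde P$ therefore reproduces every crossing. Theorem 1 gives $\tilde V=V$ on $S$.

By (3), Hyp. 3 holds for $\tilde P$. It also holds, with a uniform margin near each side, for the late terms of the subsequence. For these problems, a trajectory exits exactly when it first meets an outflow side, and a trajectory at distance $\epsilon$ from such a side exits within time $C\epsilon$.

Gronwall's lemma on bounded time intervals, together with the discount for large times, now gives $J_n\to\tilde J$ uniformly in the initial state and the control. Thus $V_n\to V$ uniformly on $S$ along the further subsequence. As the first subsequence was arbitrary, Theorem 3 follows. ∎

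## References

Astala, K., Iwaniec, T. and Martin, G.: 2009, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press.

Boman, J.: 1993, An example of non-uniqueness for a generalized Radon transform, *Journal d'Analyse Mathématique* **61**, 395–401.

Carleson, L.: 1952, Sets of uniqueness for functions regular in the unit circle, *Acta Mathematica* **87**, 325–345.

Grinevich, P. G., Santini, P. M. and Wu, D.: 2015, The Cauchy problem for the Pavlov equation, *Nonlinearity* **28**; arXiv:1310.5834.

Guillarmou, C., Mazzucchelli, M. and Tzou, L.: 2017, Boundary and lens rigidity for non-convex manifolds, arXiv:1711.10059.

LeBrun, C. and Mason, L. J.: 2002, Zoll manifolds and complex surfaces, *Journal of Differential Geometry* **61**, 453–535.

Munos, R.: 1996, A convergent reinforcement learning algorithm in the continuous case: the finite-element reinforcement learning, *International Conference on Machine Learning*.

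Munos, R.: 2000, A study of reinforcement learning in the continuous case by the means of viscosity solutions, *Machine Learning* **40**, 265–299.

Nash, J.: 1954, $C^1$ isometric imbeddings, *Annals of Mathematics* **60**, 383–396.

Nash, J.: 1956, The imbedding problem for Riemannian manifolds, *Annals of Mathematics* **63**, 20–63.

Ng, A. Y., Harada, D. and Russell, S.: 1999, Policy invariance under reward transformations, *International Conference on Machine Learning*.

Novikov, R. G.: 2002, An inversion formula for the attenuated X-ray transformation, *Arkiv för Matematik* **40**, 145–167.

Pestov, L. and Uhlmann, G.: 2005, Two dimensional compact simple Riemannian manifolds are boundary distance rigid, *Annals of Mathematics* **161**, 1093–1110.

Smith, K. T., Solmon, D. C. and Wagner, S. L.: 1977, Practical and mathematical aspects of the problem of reconstructing objects from radiographs, *Bulletin of the American Mathematical Society* **83**, 1227–1270.

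Stefanov, P.: 2027, Local and global lens rigidity and tensor tomography on Riemannian surfaces, arXiv:2612.40316.
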